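# A Convexity Proof of the Item-Wise Coverage Bounds for Robust Assortment Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Han, Zhong, Zhou and Blanchet showed that pessimistic rank-breaking learns a distributionally robust assortment once each item of the optimal assortment has been offered often enough. Their proof goes through the dual of the Kullback–Leibler problem and treats two robustness models separately. We give a short primal proof for both models at once. After a denominator is cleared, the robust revenue is a convex function of the attraction parameters, and adding attraction to an item raises this function at a rate no larger than the item's revenue. These two facts and Chernoff's bound give the theorem, with a smaller constant, no burn-in condition and no second-order term. The same convex function also gives the matching minimax lower bounds.

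## 1 Introduction

A seller offers at most $K$ of $N$ items and holds a log of past choices drawn from a multinomial logit (MNL) model. Preferences may drift, so an assortment is scored by its worst expected revenue over a Kullback–Leibler (KL) ball around that model. Let $n_\star$ be the least number of times that an item of the optimal robust assortment appears in the log. The main theorem of Lu et al. (2026) states that their algorithm, Pessimistic Robust Rank-Breaking (PR²B), has suboptimality $\widetilde O(K/\sqrt{n_\star})$. When all revenues are equal, the bound improves to $\widetilde O(\sqrt{K/n_\star})$.

These rates are those of the non-robust problem (Han et al., 2025). Yet much of the robust proof is spent on a dual variable whose range grows without bound as the ball shrinks. This suggests a question:

> *Which property of the robust revenue lets the non-robust guarantees carry over unchanged?*

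The property is convexity, and it can be read off the primal problem.

### 1.1 Contributions

**A short proof of the upper bounds.** We prove the main theorem of Lu et al. (2026, §5.1.1) and its varying-radius version (§5.2.1) by one argument. The only outside tools are the log-sum inequality and Chernoff's bound. Section 3 makes explicit two conventions that the original proof also needs, and shows that the statement fails without either.

**A short proof of the lower bounds.** One convexity inequality measures the loss from missing an optimal item. It replaces the two-sided estimates of the optimal dual variable in the original lower bounds (§§5.1.2 and 5.2.2).

| Step | Lu et al. (2026) | This paper |
|---|---|---|
| Validity of pessimism | Two dual lemmas for each model | Convexity along one segment |
| Cost of estimation error | Split the dual range, bound each part, tune the split | Add the missing attraction to a feasible point |
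| Estimated radius | Separate error decomposition | No extra step |
| Confidence bounds | Imported from Saha and Gaillard (2024) | Proved from Chernoff's bound |
| Lower bounds | Four cases, dual estimates, packing and Fano | One construction, Assouad's method |

*Table 1: The two proofs compared.*

### 1.2 Related Works

**Robust assortment optimization.** Rusmevichientong and Topaloglu (2012) studied uncertainty sets for MNL parameters. The constant-radius KL model is due to Jin et al. (2022). The varying-radius model, the algorithm and the rates proved here are due to Lu et al. (2026). Zhang, Han and Zhou (2026) consider a contextual version under three divergences, and their abstract describes an approach through strong duality.

**Data-driven assortment optimization.** Han et al. (2025) introduced pessimistic rank-breaking and item-wise coverage, building on Saha and Gaillard (2024). Our inequality (A.2) extends their non-robust comparison lemma with the same constant. The final Cauchy–Schwarz step and the filler items in the lower bound also follow their work.

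**Monotonicity and risk criteria.** Agrawal et al. (2019) showed that raising attractions cannot lower the expected revenue of an optimal assortment. Xi, Tao and Zhou (2021) extended this to quasiconvex risk criteria, and their regret analysis assumes a one-sided Lipschitz condition. Step 1 of Appendix A.1 is their geometric argument, specialized to a convex function. Our addition is Lemma C.1, which gives both properties for both KL models, with a constant independent of the radius.

**Standard devices.** Studying a ratio $F/Z$ through $F-tZ$ goes back to Dinkelbach (1967). Relaxing a KL confidence interval to a Bernstein-type interval is also standard. Lemma C.3 does so with the elementary inequality familiar from gamma tails (Boucheron et al., 2013, Chapter 2).

### 1.3 Notations

For $w\in\mathbb R_{\ge0}^N$ and $S\subseteq[N]$, let $w(S)=\sum_{i\in S}w_i$. The vector $w_S$ agrees with $w$ on $S$ and is zero on $[N]\setminus S$. Every attraction vector has an additional fixed coordinate $w_0=1$. Vector inequalities are coordinatewise, and an upper bound with a zero denominator means $+\infty$.

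For nonnegative vectors, not necessarily normalized, put
$$D(q\|w)=\sum_{i=0}^Nq_i\log(q_i/w_i).$$
A term is $0$ if $q_i=0$, and $+\infty$ if $q_i>0=w_i$. We write $\mathrm{kl}(p,p')$ for the divergence between two Bernoulli laws. We use three textbook facts (Cover and Thomas, 2006; Boucheron et al., 2013).

- **Log-sum inequality.** For nonnegative numbers, $\sum_j y_j\log(y_j/z_j)\ge(\sum_j y_j)\log(\sum_j y_j/\sum_j z_j)$, with equality when $y$ is proportional to $z$. Hence $D$ is jointly convex and $D(q+q'\|w+w')\le D(q\|w)+D(q'\|w')$.
- **Chernoff's bound.** If $X\sim\mathrm{Bin}(\tau,p)$, then $\Pr[\mathrm{kl}(X/\tau,p)>x/\tau]\le2e^{-x}$. If $X$ is a sum of independent Bernoulli variables and $\mathbb EX=\mu$, then $\Pr[X<\mu/2]\le e^{-\mu/8}$.
- **Divergence comparisons** (for the lower bound only). $\mathrm{TV}(P,P')\le\sqrt{D(P\|P')/2}$, and $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$.

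## 2 Preliminaries of Robust Assortment Optimization

### 2.1 Problem Setups

Item $i$ has a known revenue $r_i\in[0,r_{\max}]$. The no-purchase option $0$ has $r_0=0$. Under attractions $w$, a customer offered $S$ picks $i\in S\cup\{0\}$ with probability $P_w(i|S)=w_i/(1+w(S))$.

Fix $\rho\ge0$ and $a\in[0,1)$. The *robust revenue* is the following minimum over probability vectors $Q$:
$$R(S;w)=\min\Big\{\sum_ir_iQ_i\ :\ D\big(Q\,\|\,P_w(\cdot|S)\big)\le\rho+\log\frac{1+w(S)}{1-a+w(S)}\Big\}.\tag{2.1}$$

Let $v$ be the true attraction vector and $v_{\max}=\max_{i\in[N]}v_i$. Let $S^\star$ be any maximizer of $R(S;v)$ over $|S|\le K$, and put
$$V=v(S^\star),\qquad Z^\star=1-a+V,\qquad \mathrm{SubOpt}(S)=R(S^\star;v)-R(S;v).$$

### 2.2 Examples

Formula (2.1) contains both models of Lu et al. (2026).

**Example 2.1 (Constant robust set size).** Take $a=0$. The radius is $\rho$, and $Z^\star=1+V$.

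**Example 2.2 (Varying robust set size).** Take $\rho=0$ and $a=(1-e^{-\rho_0})(1+v_{\rm tot})$, where $v_{\rm tot}=v([N])$. The radius is $-\log(1-a/(1+w(S)))$, which at $w=v$ is their varying radius. Their condition $\rho_0<\log(1+1/v_{\rm tot})$ says exactly that $a<1$. They assume that $v_{\rm tot}$ is known, so $a$ stays fixed when $v$ is replaced by an estimate.

### 2.3 Observational Data

The data are pairs $(S_k,i_k)$, $k\in[n]$, with $|S_k|\le K$. As in the proofs of Lu et al. (2026, Appendices B.3 and D), we condition on the assortments, and the choices $i_k\sim P_v(\cdot|S_k)$ are then independent. Define
$$n_i=\#\{k:i\in S_k\},\qquad n_\star=\min_{i\in S^\star}n_i,\qquad m_i=\sum_{k:\,i\in S_k}\frac1{1+v(S_k)}.$$

## 3 Learning an Optimal Robust Assortment from Data

**Algorithm 1 (PR²B; Lu et al., 2026).** The input is the data and a confidence level $x>0$.

1. For each item $i$, let $\tau_i=\#\{k:i\in S_k,\ i_k\in\{0,i\}\}$ and $\hat p_i=\#\{k:i_k=i\}/\tau_i$.
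2. Set
$$\ell_i=\Big(\hat p_i-\sqrt{2\hat p_i(1-\hat p_i)x/\tau_i}-x/\tau_i\Big)_+,\qquad u_i=\frac{\ell_i}{1-\ell_i},$$
with $\ell_i=u_i=0$ if $\tau_i=0$.
3. Take any maximizer of $R(S;u)$ over $|S|\le K$. Omit its items with $u_i=0$, which leaves the objective unchanged, and output the resulting set $\widehat S$.

In Example 2.1 this is their PR²B-C. In Example 2.2 it is their PR²B-V, whose objective they write in dual form. The two forms agree by the standard identity (Hu and Hong, 2013)
$$\min_{D(Q\|P)\le\eta}\mathbb E_Q[r]=\sup_{\lambda>0}\big\{-\lambda\log\mathbb E_P[e^{-r/\lambda}]-\lambda\eta\big\},$$
which holds for finitely supported $P$ and $\eta\ge0$. We need this identity only to match the definitions.

**Remark 3.1 (Two necessary conventions).** Both counterexamples below have $\rho=a=0$.

*Confidence level.* The original pseudocode prints $x=\log(1/\delta)$, while its analysis (Appendix D there) uses $x=\log(3N/\delta)$. We follow the analysis, because the theorem fails for the printed value.

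To see this, take $\delta=1/e$, $x=1$, $K=1$, unit revenues, $v_1=1$, and $v_j=1/2$ for $j\ge2$. Offer item 1 alone $N$ times and every other item alone four times. With probability tending to one as $N\to\infty$, we have $\ell_1<3/4$, while some other item sells all four times and has $\ell_j=3/4$. The suboptimality is then $1/6$, although the claimed bound tends to zero.

*Ties.* The original pseudocode does not say how ties are broken, and arbitrary tie-breaking fails. Take $N=K=2$, $v=(1,1)$ and $r=(1,0)$, and never offer item 2. Then $\{1,2\}$ maximizes $R(\cdot\,;u)$ and has suboptimality $1/6$ for every $n_1$. Step 3 excludes such outputs.

## 4 Theoretical Analysis of Pessimistic Robust Rank-Breaking

### 4.1 Suboptimality Upper Bounds

**Theorem 4.1 (Suboptimality of PR²B).** *Let $\rho\ge0$, $a\in[0,1)$, $\delta\in(0,1)$ and $x=\log(3N/\delta)$. With probability at least $1-\delta$,*
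$$\mathrm{SubOpt}(\widehat S)\le8\,r_{\max}(1+v_{\max})K\sqrt{\frac{x}{Z^\star n_\star}}.\tag{4.1}$$
*If $r_i=r_{\max}$ for all $i\in[N]$, then on the same event*
$$\mathrm{SubOpt}(\widehat S)\le8\,r_{\max}\sqrt{\frac{1+V}{Z^\star}\cdot\frac{(1+v_{\max})Kx}{n_\star}}.\tag{4.2}$$

*Proof.* See Appendix A. ∎

The main theorem of Lu et al. follows with its original constants. Its hypothesis that $n_i$ be large for each $i\in S^\star$ is not needed.

**Corollary 4.2 (Lu et al., 2026, §5.1.1).** *In Example 2.1, let $L=\log(N/\delta)$. With probability at least $1-2\delta$,*
$$\mathrm{SubOpt}(\widehat S)\le r_{\max}(1+v_{\max})K\Big(32\sqrt{\frac L{n_\star}}+\frac{200(1+v_{\max})KL}{n_\star}\Big),$$
*and, if $r_i=r_{\max}$ for all $i\in[N]$,*
$$\mathrm{SubOpt}(\widehat S)\le r_{\max}(1+v_{\max})\sqrt K\Big(32\sqrt{\frac L{n_\star}}+\frac{200\sqrt KL}{n_\star}\Big).$$

*Proof.* We may assume $\delta<1/2$. Then $N/\delta>2$, so $x\le3L$ and $8\sqrt x\le14\sqrt L$. Apply Theorem 4.1 with $Z^\star=1+V\ge1$. ∎

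Their varying-radius theorem (§5.2.1) follows in the same way. Its bounds have $32\sqrt2$ in place of $14$, the smaller quantity $1-a+V/2$ in place of $Z^\star$, and an additional higher-order term.

### 4.2 Minimax Lower Bounds

Define
$$\kappa(\rho,a)=\min\Big\{s\in[0,1]:\mathrm{kl}(s,\tfrac12)\le\rho+\log\frac2{2-a}\Big\}.$$
This is the robust revenue of a single item with attraction $1$ and revenue $1$. It is nonincreasing in $\rho$ and $a$, and it is positive exactly when $\rho<\log(2-a)$.

**Theorem 4.3 (Minimax lower bound).** *Let $N\ge3K$ and $n_0\ge K^2$ be integers. There are a sequence of $K$-item assortments, a revenue vector, and a finite class of attraction vectors with a common $v_{\rm tot}$ for which the following holds. Whenever $\rho<\log(2-a)$, every instance in the class has $n_\star=n_0$, and every learner returning a set $\widetilde S$ of at most $K$ items satisfies*
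$$\max_v\ \mathbb E_v\,\mathrm{SubOpt}(\widetilde S)\ge\frac{(1-a)\,\kappa(\rho,a)}{32}\cdot\frac{r_{\max}K}{\sqrt{n_0}}.$$
*With equal revenues, the same holds with $\sqrt K$ in place of $K$ on the right side.*

*Proof.* See Appendix B. ∎

This contains both lower bounds of Lu et al. For a constant $\bar c>0$, they assume $\rho\le(1-\bar c)\log2$ in Example 2.1. In Example 2.2 they assume an upper bound on $\rho_0$ equivalent to $a\le1-\bar c$. In either case $(1-a)\kappa$ is at least a positive constant depending only on $\bar c$. Their extra factor $(1-a+V/2)^{-1/2}$ is at most $\sqrt2$ on our instances, where $V\ge1$.

### 4.3 Overview of Techniques

**Clearing the denominator.** Put $Z(w)=1-a+\sum_{i=1}^Nw_i$ and
$$F(w)=\min\Big\{\sum_{i=0}^Nr_iq_i\ :\ q\ge0,\ \ \sum_{i=0}^Nq_i=Z(w),\ \ D(q\|w)\le\rho Z(w)\Big\}.\tag{4.3}$$
For a probability vector $Q$, the rescaled vector $q=Z(w_S)Q$ satisfies
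$$D(q\|w_S)=Z(w_S)\Big[D\big(Q\,\|\,P_w(\cdot|S)\big)-\log\frac{1+w(S)}{1-a+w(S)}\Big].$$
So (2.1) and (4.3) are the same problem:
$$R(S;w)=F(w_S)/Z(w_S).\tag{4.4}$$
The rescaling absorbs the varying part of the radius, and the constraints become jointly convex in $(q,w)$.

**Two properties.** The function $F$ is convex, and $F(w+d)\le F(w)+\sum_ir_id_i$ for $d\ge0$ (Lemma C.1). By the first property, $\widehat S$ earns at least its estimated value. By the second, $S^\star$ exceeds that value by at most the estimation errors of its own items. This is why only the items of $S^\star$ need to be covered.

## 5 Conclusions

The statistical guarantees for KL-robust assortment learning follow from convexity of one function and a one-sided Lipschitz bound on it. Neither property depends on the size of the radius, or on whether it is constant or varying. We have not revisited the planning algorithms of Lu et al. (2026), which compute Step 3 of Algorithm 1 through the dual.

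## Appendix A: Proofs for the Upper Bounds

### A.1 General Upper Bound for Suboptimality Gap

**Theorem A.1.** *For any $x>0$, with probability at least $1-3Ne^{-x}$,*
$$\mathrm{SubOpt}(\widehat S)\le\frac{8r_{\max}}{Z^\star}\sum_{i\in S^\star}\sqrt{\frac{v_i(1+v_i)x}{m_i}}.$$

*Proof.* By Lemma C.3 and a union bound, with the stated probability,
$$0\le v_i-u_i\le8\sqrt{v_i(1+v_i)x/m_i}\qquad\text{for all }i\in[N].\tag{A.1}$$
Let $t=R(\widehat S;u)\ge0$ and $G=F-tZ$. The function $G$ is convex by Lemma C.1. By (4.4),
$$G(w_S)=Z(w_S)\big(R(S;w)-t\big).$$
Hence $G(u_S)\le0$ whenever $|S|\le K$, and $G(u_{\widehat S})=0$.

**Step 1: $\widehat S$ earns at least $t$.** The vertices of the box $\{w:0\le w\le u_{\widehat S}\}$ are the vectors $u_S$ with $S\subseteq\widehat S$. So $G\le0$ on this box. Since $0<u_i\le v_i$ on $\widehat S$, the point $w=u_{\widehat S}-\epsilon(v_{\widehat S}-u_{\widehat S})$ lies in the box for small $\epsilon>0$. As $(1+\epsilon)u_{\widehat S}=w+\epsilon v_{\widehat S}$, convexity gives
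$$0=(1+\epsilon)G(u_{\widehat S})\le G(w)+\epsilon G(v_{\widehat S})\le\epsilon G(v_{\widehat S}).$$
Thus $R(\widehat S;v)\ge t$.

**Step 2: $S^\star$ earns little more than $t$.** By Lemma C.1 and $tZ(v_{S^\star})\ge tZ(u_{S^\star})$,
$$Z^\star\big(R(S^\star;v)-t\big)=G(v_{S^\star})\le G(u_{S^\star})+\sum_{i\in S^\star}r_i(v_i-u_i)\le\sum_{i\in S^\star}r_i(v_i-u_i).$$

The two steps give
$$\mathrm{SubOpt}(\widehat S)\le\frac1{Z^\star}\sum_{i\in S^\star}r_i(v_i-u_i).\tag{A.2}$$
Now insert (A.1). ∎

### A.2 Proof of Theorem 4.1

Let $B=\max_k(1+v(S_k))$, so that $m_i\ge n_\star/B$ for $i\in S^\star$. By Cauchy–Schwarz, $\sum_{i\in S^\star}\sqrt{v_i}\le\sqrt{KV}\le\sqrt{KZ^\star}$. Theorem A.1 therefore gives, with probability at least $1-\delta$,
$$\mathrm{SubOpt}(\widehat S)\le8r_{\max}\sqrt{\frac{B(1+v_{\max})Kx}{Z^\star n_\star}}.$$

**Non-uniform revenue case.** We have $B\le K(1+v_{\max})$, which proves (4.1).

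**Uniform revenue case.** If $R(S^\star;v)=0$, the suboptimality is zero. Otherwise, Lemma C.2 shows that any $S$ with $v(S)>V$ has strictly larger robust revenue than $S^\star$. Each $S_k$ is feasible, so $B\le1+V$. This proves (4.2). ∎

**Remark A.2 (Large radius).** For $a=0$, Lu et al. (2026, Appendix B.1) also record an item-wise bound that decays like $1/\rho$. It too has a primal proof. Their burn-in condition gives $m_i\ge256(1+v_i)x/v_i$ on $S^\star$, so (A.1) yields $\epsilon:=(V-u(S^\star))/(1+V)\le1/2$.

Write $P_u,P_v$ for the choice laws on $S^\star$, and let $Q$ attain $R(S^\star;u)$. Since $P_u\le P_v/(1-\epsilon)$, we have $D(Q\|P_v)\le\rho+2\epsilon$. For $\rho>0$, the mixture $(\rho Q+2\epsilon P_v)/(\rho+2\epsilon)$ is therefore feasible for $R(S^\star;v)$. Hence $R(S^\star;v)\le t+2\epsilon r_{\max}/\rho$. So under their burn-in condition, the constant $8$ in Theorem A.1 can be replaced by $\min\{8,16/\rho\}$.

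## Appendix B: Proof of Theorem 4.3

We use Assouad's method (Yu, 1997).

**Step 1: hard instances and data.** Label $2K$ items as $(j,\pm)$, $j\in[K]$, and give them revenue $r_{\max}$. The other items are *fillers*. In the non-uniform case they have attraction $1$ and revenue $0$. In the uniform case they have attraction $1/K$ and revenue $r_{\max}$. Offer each labeled item $n_0$ times, each time with $K-1$ fillers.

Let $C$ be one plus the total attraction of $K-1$ fillers. Then $C=K$ in the non-uniform case and $1\le C\le K$ in the uniform case. Set
$$\epsilon=\tfrac12\sqrt{CK/n_0}\le\tfrac12.$$
For $\omega\in\{\pm\}^K$, let $S_\omega=\{(j,\omega_j):j\in[K]\}$. Instance $\omega$ gives attraction $(1+\epsilon)/K$ to the items of $S_\omega$ and $1/K$ to the other labeled items. The total attraction does not depend on $\omega$.

**Step 2: the cost of a missed item.** Fix $\omega$ and a set $S$ with $|S|\le K$. Deleting the zero-revenue items of $S$ does not decrease $F$, by Lemma C.1, and does not increase $Z$. So it does not decrease the robust revenue. The remaining items have total attraction
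$$y\le1+\epsilon|S\cap S_\omega|/K,$$
while $S_\omega$ has total attraction $y'=1+\epsilon$.

Comparing $S_\omega$ with a single item of attraction $1$ in Lemma C.2 gives $R(S_\omega;v)\ge\kappa r_{\max}$. Also $y'(1-a+y)\le\frac32\cdot\frac52<4$. A second use of Lemma C.2 gives
$$R(S_\omega;v)-R(S;v)\ge\frac{(1-a)\kappa r_{\max}\epsilon}{4}\cdot\frac{|S_\omega\setminus S|}K.\tag{B.1}$$
In particular, $S_\omega$ is the unique optimum and $n_\star=n_0$.

**Step 3: every learner misses many items.** Let $\omega^j$ be $\omega$ with its $j$th sign flipped. The flip affects $2n_0$ observations. In each, the attraction of the labeled item moves from $z$ to $z'$, where $|z-z'|=\epsilon/K$ and $z'\ge1/K$. The law of the choice, given that this item is not chosen, stays the same. So each observation contributes divergence
$$\mathrm{kl}\Big(\frac z{C+z},\frac{z'}{C+z'}\Big)\le\frac{C(z-z')^2}{z'(C+z)^2}\le\frac{\epsilon^2}{CK}=\frac1{4n_0}.$$
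The two data laws thus have divergence at most $1/2$, and total variation distance at most $1/2$. Hence
$$\Pr\nolimits_\omega[(j,\omega_j)\in\widetilde S]\le\Pr\nolimits_{\omega^j}[(j,\omega_j)\in\widetilde S]+\tfrac12.$$
Sum over $j$ and average over a uniform $\omega$. Since $(j,\omega_j)\notin S_{\omega^j}$,
$$\mathbb E|\widetilde S\cap S_\omega|\le\mathbb E|\widetilde S\setminus S_\omega|+\frac K2\le\frac{3K}2-\mathbb E|\widetilde S\cap S_\omega|.$$
So $\mathbb E|S_\omega\setminus\widetilde S|\ge K/4$. By (B.1), the average expected suboptimality is at least
$$\frac{(1-a)\kappa r_{\max}}{32}\sqrt{\frac{CK}{n_0}}.$$
The two claims follow from $C=K$ and $C\ge1$, respectively. ∎

## Appendix C: Technical Lemmas

**Lemma C.1 (Convexity and added attraction).** *The function $F$ in (4.3) is convex on $\mathbb R_{\ge0}^N$. For $d\ge0$, it satisfies $F(w+d)\le F(w)+\sum_{i=1}^Nr_id_i$.*

*Proof.* Since $D$ is jointly convex and $Z$ is affine, the pairs $(q,w)$ satisfying the constraints of (4.3) form a convex set. Minimizing a linear function of $q$ over this set leaves a convex function of $w$.

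Next let $q$ attain $F(w)$, and put $d_0=0$. The vector $q+d$ has total mass $Z(w+d)$, and
$$D(q+d\,\|\,w+d)\le D(q\|w)+D(d\|d)=D(q\|w)\le\rho Z(w+d).$$
So $q+d$ is feasible for $F(w+d)$. ∎

**Lemma C.2 (Equal revenues).** *Suppose that $w,w'\in\mathbb R^N_{\ge0}$ are supported on items of revenue $r_{\max}$. Let $y=w([N])$ and $y'=w'([N])$, with $y\le y'$ and $y'>0$. Then*
$$\frac{F(w)}{Z(w)}\le\Big(1-\frac{(1-a)(y'-y)}{y'(1-a+y)}\Big)\frac{F(w')}{Z(w')}.$$

*Proof.* For such $w$, the objective in (4.3) is $r_{\max}(Z(w)-q_0)$. Given $q_0$, the log-sum inequality shows that the least value of $D(q\|w)$ is
$$q_0\log q_0+(Z(w)-q_0)\log\frac{Z(w)-q_0}{y}.$$
So $F(w)$ depends on $w$ only through $y$. Put $\theta=y/y'$. Convexity and $F(0)=0$ give $F(w)=F(\theta w')\le\theta F(w')$. Finally, $\theta Z(w')/Z(w)$ equals the factor in parentheses. ∎

**Lemma C.3 (Concentration).** *For each item $i$, with probability at least $1-3e^{-x}$,*
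$$0\le v_i-u_i\le8\sqrt{v_i(1+v_i)x/m_i}.$$

*Proof.* Drop the index $i$. If $v=0$ or $m=0$, then $u=0$ and the claim holds. Otherwise put $p=v/(1+v)$ and $\sigma^2=p(1-p)=v/(1+v)^2$.

*The left inequality.* Condition on the set of rounds counted by $\tau$. If $\tau=0$, then $u=0\le v$. Otherwise $\tau\hat p\sim\mathrm{Bin}(\tau,p)$. Write
$$\alpha=x/\tau,\qquad s^2=\hat p(1-\hat p),\qquad b=s\sqrt{2\alpha}+\alpha,$$
so that $\ell=(\hat p-b)_+$. The map $y\mapsto y(1-y)$ is 1-Lipschitz on $[0,1]$. By Chernoff's bound, with probability at least $1-2e^{-x}$,
$$\alpha\ge\mathrm{kl}(\hat p,p)=\int_{\hat p}^p\frac{y-\hat p}{y(1-y)}\,dy\ge\int_0^{|p-\hat p|}\frac{z}{s^2+z}\,dz.$$
If $s>0$, put $\xi=\sqrt{2\alpha}/s$. Then
$$\int_0^b\frac z{s^2+z}\,dz=b-s^2\log\big(1+\xi+\xi^2/2\big)\ge b-s^2\xi=\alpha.$$
If $s=0$, this integral equals $b=\alpha$. Comparing the two displays gives $|p-\hat p|\le b$. Hence $p-2b\le\ell\le p$, and so $u\le v$.

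*The right inequality.* If $vm\le64(1+v)x$, the claimed bound is at least $v$, and we are done. Otherwise $\mathbb E\tau=(1+v)m\ge64x$. By Chernoff's bound, outside a further event of probability at most $e^{-x}$, we have $\tau\ge(1+v)m/2$. Then
$$\alpha\le\frac{2x}{(1+v)m}\le\frac{\sigma^2}{32}.$$
The Lipschitz property gives $s^2\le\sigma^2+b$, so $(b-\alpha)^2\le2\alpha(\sigma^2+b)$. This rearranges to $(b-2\alpha)^2\le2\alpha\sigma^2+3\alpha^2$. Therefore
$$b\le\sigma\sqrt{2\alpha}+4\alpha\le2\sigma\sqrt{2\alpha}.$$
Since $1-\ell\ge1-p=1/(1+v)$,
$$v-u=\frac{p-\ell}{(1-p)(1-\ell)}\le2b(1+v)^2\le4(1+v)\sqrt{2\alpha v}\le8\sqrt{\frac{v(1+v)x}m}.\qquad∎$$
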